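# Learning from Better Outcomes: Coherent Scores and Monotone Rankings

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-calibrated scores, and the evidence-based rankings they induce, are offered as substitutes for true individual probabilities. Their guarantees concern one outcome at a time. Across outcomes they can behave unlike any probability: a group's success rate can double while the group falls from holding the top of an evidence-consistent ranking to filling its bottom. We ask whether a learner that sees each outcome separately can obey the laws that relate different outcomes, and we determine the cost in samples.**

For every finite collection $\mathcal C$ of groups, we give a learner whose output is $\alpha$-multi-calibrated with high probability and whose expected scores are *coherent*. Every linear inequality satisfied by the true probabilities of any number of outcomes in one population is satisfied by these scores, up to root-mean-square error $\varepsilon$ per unit of total coefficient. The learner uses exhaustive search and $2^{O(1/\varepsilon)}\,\mathrm{poly}(1/\alpha)\log|\mathcal C|$ samples.

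The simplest such law, *monotonicity*, says that better outcomes do not lower scores, and it is already as expensive as all the laws together. With $n$ binary attributes and $n$ large enough, multi-accuracy and monotonicity to within a small $\varepsilon$ require $2^{\Omega(1/\varepsilon)}\log n$ samples. For monotone evidence-based rankings we prove upper and lower bounds that are exponential in different powers of $1/\varepsilon$. Our guarantees hold on average over individuals. For halfspace groups, a guarantee for every individual requires exponentially many samples in the dimension.

***Index Terms*—ranking; multi-calibration; monotonicity; individual probability**

## I. INTRODUCTION

The claim that an applicant will graduate with probability 0.8 cannot be checked on that applicant. Multi-calibration [2] checks such claims on every group in a rich collection $\mathcal C$. Dwork, Kim, Reingold, Rothblum and Yona [1] brought this approach to rankings. Their strongest notion, reflexive evidence-consistency, is essentially equivalent to multi-calibration. They proposed treating any multi-calibrated score as a candidate for the true probabilities, and they asked whether there are natural stronger notions.

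These guarantees examine a single outcome. True probabilities also obey laws that relate different outcomes. Graduating with honors is no more likely than graduating. If the members of a group begin to do better, the group does not move down the true ranking. Evidence-based scores and rankings can break both laws badly.

For example, let a group $S$ make up half of the population, and let everyone else succeed with probability 0.6. Members of $S$ have two independent uniform bits $a,b$. The collection $\mathcal C$ is generated, under complements, by $S$ and the four halves of $S$ defined by one bit.

- Suppose a member succeeds exactly when $a=b=1$. Exact multi-calibration gives these members the score 1, so the top tenth of the ranking comes entirely from $S$.
- Now let the members with $a=b=0$ succeed as well. Scoring all of $S$ at $1/2$ and everyone else at 0.6 is exactly multi-calibrated. Every member of $S$ is ranked below every outsider.

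Nobody did worse, the success rate of $S$ doubled, and $S$ lost all of its top positions. Adding pairwise intersections to $\mathcal C$ repairs this example, but the new groups have intersections of their own. One could report the base rate of every cell in the Venn diagram of $\mathcal C$, at a cost that can be exponential in $|\mathcal C|$. We ask whether the laws of probability can be had with a sample that is *logarithmic* in $|\mathcal C|$, as multi-calibration can.

### A. Contributions and Results

**Coherent Scores.** We identify an outcome with its true probability function $p$. A learner $A$ receives a binary-labeled sample for one outcome and is told nothing about other outcomes. Let $\bar A(p)(x)$ be the expected score it gives to $x$. We ask for an approximate form of de Finetti's criterion of coherence [3].

**Definition** (Coherence, informal). *A learner is $\varepsilon$-coherent if, for any number of outcomes $p_1,\dots,p_k$ in the same population,*
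$$a_0+\sum_{i=1}^k a_ip_i\ge 0\quad\Longrightarrow\quad\Big\|\Big(a_0+\sum_{i=1}^k a_i\bar A(p_i)\Big)_-\Big\|_2\le\varepsilon\sum_{i=1}^k|a_i|.$$

Here $u_-$ is the negative part of $u$, and the norm averages over the population. The definition covers additivity, the union bound and inclusion–exclusion. Its simplest case is *monotonicity*: if $p\le p'$, then $\bar A(p)\le\bar A(p')$ up to a small average error.

**Theorem 1** (Coherent multi-calibration, informal). *For every finite $\mathcal C$, there is an $\varepsilon$-coherent learner whose output is $\alpha$-multi-calibrated with high probability. It uses $2^{O(1/\varepsilon)}\,\mathrm{poly}(1/\alpha)\log|\mathcal C|$ samples.*

The bound does not depend on the number of outcomes. The learner is a form of Occam's Razor. It minimizes squared loss plus a price for the size of the predictor, and it draws the price from a geometric sequence of length $L=O(1/\varepsilon)$. Known arguments bound the error in a law with few terms by about $1/\sqrt L$ at a typical price. We show that the errors at different prices are nearly orthogonal, so that their average is $O(1/L)$.

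**The Price of Monotonicity.** Multi-calibration alone needs only $\mathrm{poly}(1/\alpha)\log|\mathcal C|$ samples [2]. The exponential factor in Theorem 1 is nevertheless necessary. This is so even if we drop calibration and ask only for monotonicity and correct group averages (multi-accuracy).

**Theorem 2** (Matching lower bound, informal). *Let the groups be $n$ independent uniform bits, where $\varepsilon\le1/100$ and $n\ge\max\{1024,1/\varepsilon\}$. Every learner whose expected scores are $\varepsilon$-multi-accurate and $\varepsilon$-monotone uses $2^{\Omega(1/\varepsilon)}\log n$ samples.*

For $\alpha=\varepsilon$, the worst-case sample complexity is therefore $2^{\Theta(1/\varepsilon)}\log|\mathcal C|$, both for the weakest of these requirements and for the strongest. The proof shows that a monotone learner that is accurate on a group must score its members almost entirely from their own outcomes. This property spreads from groups to their intersections.

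**Common Reference Classes.** Some laws, such as the product rule, are not linear and involve different populations. Base rates computed on one fixed partition satisfy these laws too. Separately trained predictors can be made to resemble such base rates.

**Theorem 3** (Joint calibration, informal). *Fix $k\ge2$. With $2^{O(1/\rho)}\log|\mathcal C|$ samples, a learner can ensure the following for any $k$ populations and outcomes. If its $k$ runs share their random choice of price, then their outputs are the base rates of one common partition, up to expected mean squared error $\rho$. For the precise property in Definition II.4, $2^{\Omega(1/\rho)}\log|\mathcal C|$ samples are necessary in the worst case.*

**Monotone Rankings.** Call a ranking learner monotone if the members of a group in $\mathcal C$ do not lose ground to outsiders when outcomes improve inside the group and do not improve outside it.

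**Theorem 4** (Monotone rankings, informal). *Rankings that are $\varepsilon$-reflexive-evidence-consistent on all groups of mass $\Omega(\varepsilon)$ can be learned $\varepsilon$-monotonically from $2^{O(1/\varepsilon^4)}\log|\mathcal C|$ samples. In the worst case $2^{\Omega(1/\varepsilon)}\log|\mathcal C|$ samples are necessary, even for plain evidence-consistency.*

**Protecting Every Individual?** Our guarantees allow a small set of exceptions, which depends on the outcomes being compared. For rich collections this cannot be avoided.

**Theorem 5** (No individual guarantee, informal). *Let $\mathcal C$ be the halfspaces on the uniform cube $\{\pm1\}^n$. Consider any learner with $2^{o(n)}$ samples and small multi-accuracy error. For most individuals, some improvement in outcomes lowers their expected score from nearly 1 to nearly 0.*

### B. Discussion

**Scores as Probabilities.** The argument in [1] for reading multi-calibrated scores as probabilities is that they agree with the evidence. A second natural requirement is that the scores of different events agree with each other. Theorem 1 meets both requirements approximately, without a list of the events being fixed in advance. Theorem 2 shows that, with many attributes, the error cannot decrease faster than the reciprocal of the logarithm of the sample size.

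**Intersections.** Protection for intersections of groups is usually imposed as a separate demand [2], [4]. Proposition IV.2 derives it from monotonicity and accuracy on the groups themselves.

**Limitations.** Our results concern samples. The learner runs in time polynomial in $|\mathcal C|$ for fixed accuracy parameters, but the degree is exponential in $1/\varepsilon$. The exponents in Theorem 4 do not match. We leave efficient algorithms and the exact exponent for rankings open.

### C. Further Related Work

The closest earlier results use the fact that loss can drop substantially at only a few scales of complexity. This idea goes back to strong regularity lemmas [5]. Błasiok et al. [6] use it to obtain multi-calibration from loss minimization, including minimization with a size penalty. Dwork and Tankala [7] use it to fool distinguishers larger than the predictor. Eaton et al. [8] use it to make two runs on the *same* distribution agree.

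Lemmas III.2 and III.3 and the upper bound in Theorem 3 are applications of that idea. It leads to coherence for a bounded number of outcomes at cost $2^{O(1/\varepsilon^2)}\log|\mathcal C|$. The optimal exponent for arbitrarily many outcomes comes from the cancellation in Lemma III.4. We know of no earlier lower bound for monotone multi-accuracy.

Several of our arguments have analogues elsewhere. Averaging near-optimal approximations over geometric scales produces nearly linear maps in Banach space theory and interpolation theory [9], [10]. Lemma IV.1 is an approximate, groupwise version of the Crandall–Tartar lemma [11]. The induction in Section IV-B resembles Razborov's bound on submodular complexity measures [12].

The sample complexity of multi-calibration for one outcome is studied in [13], [14]. Outcome indistinguishability [15] strengthens the tests applied to one predictor. Reconciliation [16] and approximate replicability [17] compare models of the same outcome. Multi-class calibration [18] obtains additive scores by training jointly on a fixed set of labels. Our joint calibration is a batch relative of cross-calibration [19]. The term "monotone learning" has also been used for risk that decreases with the sample size [20], which is a different property.

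## II. SCORES AND LEARNERS

*Notation and preliminaries.* The universe $\mathcal X$ is finite, and no upper bound depends on its size. We assume that $\mathcal C$ contains $\mathcal X$ and is closed under complements, which increases its size by only a constant factor.

A *population* is a distribution $\mathcal D$ on $\mathcal X$. An *outcome* is a function $p:\mathcal X\to[0,1]$. A labeled sample consists of $x\sim\mathcal D$ and $y\sim\mathrm{Ber}(p(x))$. We write $\langle u,v\rangle=\mathbf E_{x\sim\mathcal D}[u(x)v(x)]$ and take norms with respect to $\mathcal D$. Let $u_+=\max\{u,0\}$ and $u_-=\max\{-u,0\}$.

The function $\mathbf E[p\mid h_1,\dots,h_t]$ gives each individual the average of $p$ over all individuals with the same values of $h_1,\dots,h_t$. We set it to 0 on classes of mass zero.

**Definition II.1** (Multi-accuracy and multi-calibration). *A predictor $g:\mathcal X\to[0,1]$ is $\alpha$-multi-accurate if $|\langle g-p,\mathbf 1_S\rangle|\le\alpha$ for all $S\in\mathcal C$. It is $\alpha$-multi-calibrated if*
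$$\big\|g-\mathbf E[p\mid g,\mathbf 1_S]\big\|_2\le\alpha\quad\text{for all }S\in\mathcal C.$$

The second condition implies the first, by Cauchy–Schwarz.

A *learner* $A$ is a randomized map from $m$ independent labeled samples to predictors. For a given population, $\bar A(p)$ is its pointwise expected output, over both the sample and the coins.

**Definition II.2** (Accurate and monotone learners). *A learner is $\alpha$-accurate on $\mathcal D$ if $\bar A(p)$ is $\alpha$-multi-accurate for every outcome $p$. It is $\varepsilon$-monotone on $\mathcal D$ if*
$$p\le p'\quad\Longrightarrow\quad\big\|(\bar A(p)-\bar A(p'))_+\big\|_1\le\varepsilon.$$

A learner whose output is $\alpha$-multi-accurate with probability $1-\delta$ is $(\alpha+\delta)$-accurate. The formal definition of coherence also covers laws that hold only within a group.

**Definition II.3** (Coherence). *A learner is $\varepsilon$-coherent on $\mathcal D$ if the following holds for every $k$, all outcomes $p_1,\dots,p_k$, all reals $a_0,\dots,a_k$ and every $S\in\mathcal C$. If $a_0+\sum_{i=1}^k a_ip_i\ge0$ on $S$, then*
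$$\Big\|\mathbf 1_S\Big(a_0+\sum_{i=1}^k a_i\bar A(p_i)\Big)_-\Big\|_2\le\varepsilon\sum_{i=1}^k|a_i|.$$

In particular, an $\varepsilon$-coherent learner is $2\varepsilon$-monotone.

**Definition II.4** (Joint calibration). *Run a learner on $(\mathcal D_1,p_1),\dots,(\mathcal D_k,p_k)$ with the same coins and independent samples, obtaining $g^1,\dots,g^k$. The learner is $(k,\rho)$-jointly calibrated if, for all such inputs, every $S\in\mathcal C$ and every $i$,*
$$\mathbf E\,\big\|g^i-\mathbf E[p_i\mid \mathbf 1_S,g^1,\dots,g^k]\big\|_2^2\le\rho,$$
*where the norm and the conditional expectation are taken under $\mathcal D_i$.*

## III. OCCAM'S RAZOR AT A RANDOM PRICE

In this section we describe our learner and prove the upper bounds for scores.

**Theorem III.1** (Formal restatement of Theorem 1). *For every $\mathcal C$ and $\alpha,\varepsilon,\delta\in(0,1)$, there is a learner with*
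$$m=2^{O(1/\varepsilon)}\,\alpha^{-O(1)}\log(|\mathcal C|/\delta)$$
*samples that is $\varepsilon$-coherent on every population. For every population and outcome, its output is $\alpha$-multi-calibrated with probability at least $1-\delta$.*

### A. The learner

The learner has integer parameters $L\ge2$ and $K\ge4$, and a grid width $\gamma\le L^{-3}$ such that $1/\gamma$ is an even integer. Let $G=\{0,\gamma,2\gamma,\dots,1\}$.

A *formula* is a tree that computes a function $\mathcal X\to G$. Each leaf computes $u\mathbf 1_S+v\mathbf 1_{\mathcal X\setminus S}$ for some $S\in\mathcal C$ and $u,v\in G$. Each internal node applies an arbitrary gate $G^t\to G$ to its children, where $2\le t\le K$. The size $|g|$ of a formula is its number of leaves. Thus sizes add when formulas are joined by a gate.

Let $R(g)=\mathbf E[(g(x)-y)^2]$, and let $\widehat R(g)$ be its empirical value. Define the prices $\lambda_\ell=\gamma^2\,2^{1-\ell}$. For each *level* $\ell\in[L]$, let
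$$g_\ell\in\operatorname*{argmin}_g\ \big\{\widehat R(g)+\lambda_\ell|g|\big\},$$
with ties broken by a fixed rule. All levels use the same sample.

**The learner outputs $g_\ell$ for a uniformly random $\ell\in[L]$.** We write $\bar g=\frac1L\sum_\ell g_\ell$.

**Lemma III.2** (The total price is bounded). *For every sample, $|g_\ell|\le1/(2\lambda_\ell)$ for each $\ell$, and $\sum_{\ell=1}^L\lambda_\ell|g_\ell|\le1$.*

*Proof.* Let $V_\ell\ge0$ be the optimal value at price $\lambda_\ell$, for $\ell\le L+1$. The constant $1/2$ is a formula of size one, so $V_\ell\le1/4+\lambda_\ell\le1/2$. This gives the size bound and shows that the search is finite. Using $g_\ell$ as a candidate at the next price gives $V_{\ell+1}\le V_\ell-\lambda_\ell|g_\ell|/2$. Summing over $\ell$ gives $\sum_\ell\lambda_\ell|g_\ell|\le2V_1\le1$. ∎

Call a sample *good* if $|\widehat R(g)-R(g)|\le\gamma^2/4$ for every formula of size at most $s^*=K/(2\lambda_L)$. In prefix notation, such a formula has fewer than $2s^*$ symbols. The alphabet has size at most
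$$M=|\mathcal C|\,|G|^2+K\,|G|^{|G|^K}.$$
By Hoeffding's inequality and a union bound, the sample is good with probability at least $1-\delta$ when
$$m=\Big\lceil8\gamma^{-4}\big(2s^*\ln M+\ln(2/\delta)\big)\Big\rceil\le2^L\,\gamma^{-O(K)}\log(|\mathcal C|/\delta).\tag{1}$$

The next lemma says that $g_\ell$ remains calibrated when we also condition on other formulas. The error is governed by their price.

**Lemma III.3** (No profitable refinement). *Suppose the sample is good. Let $1\le t\le K-1$, and let $h_1,\dots,h_t$ be any formulas, each of size at most $1/(2\lambda_L)$. Write $s=\sum_i|h_i|$. Then for every $\ell$,*
$$\big\|g_\ell-\mathbf E[p\mid g_\ell,h_1,\dots,h_t]\big\|_2^2\le\lambda_\ell s+\gamma^2.\tag{2}$$
*Consequently, every real function $\phi$ determined by the values of $h_1,\dots,h_t$ satisfies*
$$|\langle g_\ell-p,\phi\rangle|\le\|\phi\|_2\big(\sqrt{\lambda_\ell s}+\gamma\big).\tag{3}$$

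*Proof.* Let $e$ be the conditional expectation in (2), and let $g^+$ be $e$ rounded to the nearest grid point. One gate computes $g^+$ from $g_\ell,h_1,\dots,h_t$, so $|g^+|=|g_\ell|+s\le s^*$. By optimality of $g_\ell$ and goodness of the sample,
$$R(g_\ell)-R(g^+)\le\lambda_\ell s+\gamma^2/2.$$
Both predictors are constant on the classes that define $e$. By the Pythagorean identity,
$$R(g_\ell)-R(g^+)=\|g_\ell-e\|_2^2-\|g^+-e\|_2^2\ge\|g_\ell-e\|_2^2-\gamma^2/4.$$
This proves (2). For (3), note that $\langle g_\ell-p,\phi\rangle=\langle g_\ell-e,\phi\rangle$ and apply Cauchy–Schwarz. ∎

The lemma holds for all choices of the $h_i$ at once. They may therefore depend on the sample, or be outputs of the learner on other outcomes. Taking $t=1$ and $h_1=\mathbf 1_S$ shows that, on a good sample,
$$\text{every }g_\ell\text{ is }\sqrt2\,\gamma\text{-multi-calibrated.}\tag{4}$$

### B. Cancellation across levels

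The main estimate compares the residuals for one outcome with the predictors for another. The sum below has about $L^2/2$ terms, yet it is bounded by a constant.

**Lemma III.4.** *Let $(g_\ell)$ and $(h_\ell)$ be computed from good samples for outcomes $p$ and $q$ in the same population. For every $S\in\mathcal C$,*
$$\sum_{1\le j\le\ell\le L}\big|\langle g_\ell-p,\ \mathbf 1_Sh_j\rangle\big|\le47.$$

*Proof.* Put $h_0=0$ and $|h_0|=0$, and define the increments $u_t=h_t-h_{t-1}$. We bound first their norms and then their prices.

For $t\ge2$, apply (2) to each of $h_t$ and $h_{t-1}$, conditioning on both. The two predictors are close to the same conditional expectation, so
$$\|u_t\|_2^2\le2\big(\lambda_t|h_{t-1}|+\lambda_{t-1}|h_t|+2\gamma^2\big)=\lambda_{t-1}|h_{t-1}|+4\lambda_t|h_t|+4\gamma^2.$$
Also $\|u_1\|_2\le1$. Define $c_t=\lambda_t(|h_t|+|h_{t-1}|+1)$. Lemma III.2 gives
$$\sum_t\|u_t\|_2^2\le6+4L\gamma^2\le7,\qquad\sum_tc_t\le\tfrac32+2\gamma^2\le2.\tag{5}$$

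The function $\mathbf 1_Su_t$ is determined by $\mathbf 1_S$, $h_t$ and $h_{t-1}$. For $\ell\ge t$, inequality (3) therefore gives
$$|\langle g_\ell-p,\mathbf 1_Su_t\rangle|\le\|u_t\|_2\Big(2^{-(\ell-t)/2}\sqrt{c_t}+\gamma\Big).$$

Now expand $h_j=\sum_{t\le j}u_t$. A given pair $t\le\ell$ occurs for $\ell-t+1$ values of $j$. Since $\sum_{r\ge0}(r+1)2^{-r/2}<12$, the sum in the lemma is at most
$$\sum_t\|u_t\|_2\big(12\sqrt{c_t}+L^2\gamma\big)\le12\sqrt{14}+L^2\gamma\sqrt{7L}\le47.$$
Here we used Cauchy–Schwarz, (5), $\gamma\le L^{-3}$ and $L\ge2$. ∎

**Proposition III.5.** *Let $p_1,\dots,p_k$ be outcomes in one population, with $a_0+\sum_{i=1}^ka_ip_i\ge0$ on some $S\in\mathcal C$. Let $\bar g^1,\dots,\bar g^k$ be computed from good samples for these outcomes, and let $W=\sum_{i=1}^k|a_i|$. Then*
$$\Big\|\mathbf 1_S\Big(a_0+\sum_{i=1}^ka_i\bar g^i\Big)_-\Big\|_2\le\frac{20\,W}{L}.$$

*Proof.* We may assume that $W>0$ and that $S$ is nonempty. We first turn the inequality into an identity by treating its slack as one more outcome.

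Write $w=a_0+\sum_{i=1}^ka_ip_i$. Lowering $a_0$ only increases the left side of the claim, so assume $\min_Sw=0$. Then $|a_0|\le W$, and $0\le w\le W$ on $S$. Hence $p_{k+1}=\mathbf 1_Sw/W$ is an outcome. Put $a_{k+1}=-W$. For the analysis only, fix a good sample for $p_{k+1}$ and the resulting formulas $g_\ell^{k+1}$.

We now have $a_0+\sum_{i=1}^{k+1}a_ip_i=0$ on $S$, and $\sum_{i=1}^{k+1}|a_i|=2W$. The error in this identity at level $\ell$ can be written in two ways:
$$d_\ell=\mathbf 1_S\Big(a_0+\sum_{i=1}^{k+1}a_ig^i_\ell\Big)=\mathbf 1_S\sum_{i=1}^{k+1}a_i\big(g^i_\ell-p_i\big).$$
For $j\le\ell$, use the second form for $d_\ell$ and the first for $d_j$:
$$\langle d_\ell,d_j\rangle=\sum_{i=1}^{k+1}a_i\Big(a_0\langle g^i_\ell-p_i,\mathbf 1_S\rangle+\sum_{i'=1}^{k+1}a_{i'}\langle g^i_\ell-p_i,\mathbf 1_Sg^{i'}_j\rangle\Big).$$

Sum absolute values over all pairs $j\le\ell$. For each $i$, the first inner product contributes at most $L^2\sqrt2\,\gamma\le1$, by (4). For each $i,i'$, the second contributes at most 47, by Lemma III.4. Therefore
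$$\Big\|\sum_\ell d_\ell\Big\|_2^2\le2\sum_{j\le\ell}|\langle d_\ell,d_j\rangle|\le2\cdot2W\,(W+2W\cdot47)=380\,W^2.$$
So $\bar d=\frac1L\sum_\ell d_\ell$ has norm at most $20W/L$. On $S$ we have
$$a_0+\sum_{i=1}^ka_i\bar g^i=\bar d+W\bar g^{k+1}\ge\bar d,$$
which proves the claim. ∎

The samples in Proposition III.5 need not be independent. For instance, they may record different outcomes for the same people. The proposition also applies directly to the deterministic learner that outputs $\bar g$. That predictor is multi-accurate by (4), although it need not be calibrated.

*Proof of Theorem III.1.* We may assume $\delta\le\varepsilon/2$. Take $K=4$ and $L=\lceil40/\varepsilon\rceil$. Take the largest admissible $\gamma\le\min\{L^{-3},\alpha/2\}$. The sample bound follows from (1), and multi-calibration follows from (4).

The function $\bar A(p_i)$ is pointwise within $\delta$ of the expectation of $\bar g^i$ conditioned on a good sample. The map $u\mapsto\|\mathbf 1_Su_-\|_2$ is convex, so the bound of Proposition III.5 holds for these conditional expectations. The error in Definition II.3 is thus at most $(20/L+\delta)W\le\varepsilon W$. ∎

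### C. Common reference classes

**Theorem III.6** (Upper bound of Theorem 3). *For every fixed $k\ge2$, every $\mathcal C$ and every $\rho\in(0,1)$, there is a $(k,\rho)$-jointly calibrated learner with $2^{O(1/\rho)}\log|\mathcal C|$ samples.*

*Proof.* Take $K=\max\{4,k+1\}$, and suppose that all $k$ samples are good. Apply (2) to $g^i_\ell$, conditioning on $\mathbf 1_S$ and the other $k-1$ outputs at level $\ell$. Averaging over $\ell$ and using Lemma III.2 gives
$$\frac1L\sum_{\ell=1}^L\big\|g^i_\ell-\mathbf E[p_i\mid\mathbf 1_S,g^1_\ell,\dots,g^k_\ell]\big\|_2^2\le\frac{k-1+2\gamma^2}{L}+\gamma^2\le\frac kL.\tag{6}$$
Bad samples add at most $k\delta$ to the expectation. Take $L=\lceil2k/\rho\rceil$, $\gamma=1/(2L^3)$ and $\delta=\rho/(2k)$ in (1). ∎

**Example III.7** (The product rule). Let $E,F$ be events with $\Pr[E]>0$. Train $g^1$ to predict $E\cap F$ and $g^2$ to predict $E$. Train $g^3$ to predict $F$ using only the cases in which $E$ occurred. The base rates $e_1,e_2,e_3$ on the common partition satisfy $e_1=e_2e_3$, so
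$$|g^1-g^2g^3|\le|g^1-e_1|+|g^2-e_2|+e_2\,|g^3-e_3|.$$
The mean of the last term is $\Pr[E]$ times the mean of $|g^3-e_3|$ in the population conditioned on $E$. A $(3,\rho)$-jointly calibrated learner therefore satisfies $\mathbf E\|g^1-g^2g^3\|_1\le3\sqrt\rho$.

## IV. THE COST OF MONOTONICITY

The results of this section hold for arbitrary learners, with no restriction on their running time or on the form of their outputs.

### A. Monotonicity spreads accuracy

We first show that the scores in a group move hardly more than the group's own outcomes do.

**Lemma IV.1** (Locality). *Let $A$ be $\alpha$-accurate and $\varepsilon$-monotone on $\mathcal D$. For all outcomes $p,q$ and every $S\in\mathcal C$,*
$$\big\|\mathbf 1_S(\bar A(p)-\bar A(q))\big\|_1\le\big\|\mathbf 1_S(p-q)\big\|_1+4\alpha+4\varepsilon.$$

*Proof.* Let $w=\min\{p,q\}$ and $u=\bar A(p)-\bar A(w)$. Monotonicity gives $\|u_-\|_1\le\varepsilon$. Accuracy gives $\langle u,\mathbf 1_S\rangle\le\langle p-w,\mathbf 1_S\rangle+2\alpha$. Since $|u|=u+2u_-$,
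$$\|\mathbf 1_Su\|_1\le\langle p-w,\mathbf 1_S\rangle+2\alpha+2\varepsilon.$$
Add the same bound for $q$, and use $p+q-2w=|p-q|$. ∎

Monotonicity also protects intersections that are not in $\mathcal C$.

**Proposition IV.2.** *Let $A$ be $\alpha$-accurate and $\varepsilon$-monotone on $\mathcal D$, and let $T$ be an intersection of $d$ groups from $\mathcal C$. For every outcome $p$,*
$$|\langle\bar A(p)-p,\mathbf 1_T\rangle|\le\varepsilon+(d+1)\alpha.$$

*Proof.* Let $q=p\mathbf 1_T$. This outcome vanishes on the complement of each of the $d$ groups, so $\langle\bar A(q),\mathbf 1_{\mathcal X\setminus T}\rangle\le d\alpha$. Accuracy on $\mathcal X$ then gives
$$\langle\bar A(q),\mathbf 1_T\rangle\ge\langle p,\mathbf 1_T\rangle-(d+1)\alpha.$$
Since $q\le p$, replacing $\bar A(q)$ by $\bar A(p)$ loses at most $\varepsilon$. The other direction is symmetric, using $q=p\mathbf 1_T+\mathbf 1_{\mathcal X\setminus T}$. ∎

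### B. Lower bounds on the sample size

Let $\mathcal X=\{0,1\}^n$ with the uniform population. Let $\mathcal C_n$ consist of $\emptyset$, $\mathcal X$ and the sets $S_{j,b}=\{x:x_j=b\}$. For $d\le n/2$, define distributions $\mathcal F_0,\dots,\mathcal F_d$ over Boolean outcomes:

- Under $\mathcal F_0$, the outcome is $f(x)=x_i$ for a uniform index $i\in\{d+1,\dots,n\}$.
- To draw $f$ from $\mathcal F_j$, draw $f_0,f_1$ independently from $\mathcal F_{j-1}$, and let $f=f_b$ on $S_{j,b}$.

The first $d$ attributes divide $\mathcal X$ into $2^d$ *blocks*. On each block, $f\sim\mathcal F_d$ copies an independently chosen attribute. This family is hard to learn. We will show that a monotone, accurate learner has to learn it.

**Lemma IV.3.** *Let $n\ge1024$ and $m\le2^{d-4}\log_2n$. On $f\sim\mathcal F_d$, the output $g$ of any learner with $m$ samples satisfies $\mathbf E\|g-f\|_2^2>1/5$.*

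*Proof.* Draw a fresh individual $x$, and let $t$ be the number of training points in its block. We have $\mathbf E[t]\le(\log_2n)/16$. By Markov's inequality, $2^t\le\sqrt n$ with probability at least $7/8$. Condition on the block of $x$ and on unlabeled training points for which this holds.

The $n-d$ candidate attributes fall into at most $2^t$ classes, according to their values on these $t$ points. The labels reveal only the class $V$ of the attribute copied on this block. That attribute is uniform, so
$$\mathbf E\big[1/|V|\big]\le\frac{2^t}{n-d}\le\frac2{\sqrt n}\le\frac1{16}.$$

Given $x$ and everything the learner sees, $f(x)$ is Bernoulli with mean $\mu=|V|^{-1}\sum_{i\in V}x_i$. The conditional squared error is therefore at least $\mu(1-\mu)$. Its average over the remaining attributes of $x$ is $\frac14(1-1/|V|)$. The total error is at least $\frac78\cdot\frac14\cdot\frac{15}{16}>\frac15$. ∎

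**Theorem IV.4** (Formal restatement of Theorem 2). *Let $0<\varepsilon\le1/100$ and $n\ge\max\{1024,1/\varepsilon\}$. A learner for $\mathcal C_n$ that is $\varepsilon$-accurate and $\varepsilon$-monotone on the uniform population uses*
$$m>2^{\lfloor1/(100\varepsilon)\rfloor-4}\log_2n$$
*samples.*

*Proof.* Let $d=\lfloor1/(100\varepsilon)\rfloor$, and define $E_j=\mathbf E_{f\sim\mathcal F_j}\|\bar A(f)-f\|_1$.

An outcome drawn from $\mathcal F_0$ is the indicator of a group. Accuracy on that group and on its complement gives $E_0\le2\varepsilon$.

Now build $f\sim\mathcal F_j$ from $f_0$ and $f_1$. Since $f=f_b$ on $S_{j,b}$, Lemma IV.1 gives
$$\big\|\mathbf 1_{S_{j,b}}(\bar A(f)-f)\big\|_1\le\big\|\mathbf 1_{S_{j,b}}(\bar A(f_b)-f_b)\big\|_1+8\varepsilon.$$
Take expectations and sum over $b\in\{0,1\}$. Both $f_0$ and $f_1$ have law $\mathcal F_{j-1}$, and the two sets partition $\mathcal X$. The norms on the right therefore sum to exactly $E_{j-1}$ in expectation. Hence $E_j\le E_{j-1}+16\varepsilon$, and
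$$E_d\le(16d+2)\varepsilon\le0.18.$$

For Boolean $f$ and any random predictor $g$,
$$\mathbf E\|g-f\|_2^2\le\mathbf E\|g-f\|_1=\|\mathbf E[g]-f\|_1.$$
The learner thus has squared error below $1/5$ on $\mathcal F_d$, and Lemma IV.3 gives the bound. ∎

The same induction, applied to squared error, shows that Theorem III.6 is tight.

**Theorem IV.5** (Lower bound of Theorem 3). *Let $0<\rho\le1/20$ and $n\ge\max\{1024,1/\rho\}$. For any $k\ge2$, a $(k,\rho)$-jointly calibrated learner for $\mathcal C_n$ uses $m>2^{\lfloor1/(20\rho)\rfloor-4}\log_2n$ samples.*

*Proof.* Let $d=\lfloor1/(20\rho)\rfloor$. Let $E_j=\mathbf E\|g-f\|_2^2$, where $g$ is the output on $f\sim\mathcal F_j$.

If $f=\mathbf 1_S$, then conditioning on $\mathbf 1_S$ determines $f$. So $E_0\le\rho$.

For the inductive step, fix $b$ and write $S=S_{j,b}$. Run the learner on $f$ and on $f_b$, obtaining $g$ and $g^b$, and use the zero outcome for any remaining runs. Let $e$ be the base rate of $f$ on the partition in Definition II.4. The set $S$ is a union of classes, both outputs are constant on each class, and $f=f_b$ on $S$. Hence
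$$\begin{aligned}\|\mathbf 1_S(g-f)\|_2^2&=\|\mathbf 1_S(g-e)\|_2^2+\|\mathbf 1_S(e-f)\|_2^2\\&\le\|g-e\|_2^2+\|\mathbf 1_S(g^b-f_b)\|_2^2.\end{aligned}$$
Taking expectations and summing over $b$ gives $E_j\le E_{j-1}+2\rho$. So $E_d\le(2d+1)\rho<1/5$, and Lemma IV.3 applies. ∎

### C. No guarantee for every individual

For halfspaces on the cube, $\log|\mathcal C|=O(n^2)$. At constant accuracy, Theorem III.1 therefore needs only $O(n^2)$ samples. Monotonicity for every individual needs exponentially many.

**Theorem IV.6** (Formal restatement of Theorem 5). *Let $\mathcal C$ be the affine halfspaces on $\{\pm1\}^n$. Suppose $A$ uses $m$ samples and is $\alpha$-accurate on the uniform population. For all but a $4\sqrt\alpha$ fraction of individuals $x$, there are outcomes $p\le p'$ with $p(x)=p'(x)=1$ and*
$$\bar A(p)(x)-\bar A(p')(x)\ge1-4\sqrt\alpha-me^{-n/8}.$$

*Proof.* Draw $x$ uniformly and $u\sim N(0,I/n)$ independently. Then $t=u\cdot x$ is standard normal. Let $u'=u-(2t/n)x$ be the reflection of $u$ in the hyperplane orthogonal to $x$. Then $u'$ is also independent of $x$, and $u'\cdot x=-t$. Define
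$$U=\{z:u\cdot z\ge1\},\qquad U'=\{z:u'\cdot z>-1\}.$$

Let $B$ be the event $1\le t\le2$. It has probability greater than $1/8$ for every $x$. On $B$, we have $x\in U$ and $x\notin U'$. Consider the nonnegative quantity
$$\Delta=1-\bar A(\mathbf 1_U)(x)+\bar A(\mathbf 1_{U'})(x).$$
Accuracy on $U$ and on the complement of $U'$ gives $\mathbf E[\mathbf 1_B\Delta]\le2\alpha$. So $\mathbf E[\Delta\mid x,B]$ has mean at most $16\alpha$ over $x$. By Markov's inequality, all but a $4\sqrt\alpha$ fraction of individuals admit a choice of $u$ for which $B$ holds and $\Delta\le4\sqrt\alpha$.

Fix such a pair, and take $p=\mathbf 1_U$ and $p'=\mathbf 1_{U\cup U'}$. Every $z\in U\setminus U'$ satisfies $(u-u')\cdot z\ge2$, and hence $x\cdot z\ge n/t\ge n/2$. By Hoeffding's inequality, $U\setminus U'$ has mass at most $e^{-n/8}$.

The samples for $p'$ and for $\mathbf 1_{U'}$ can therefore be coupled to agree except with probability $me^{-n/8}$. It follows that $\bar A(p')(x)\le\bar A(\mathbf 1_{U'})(x)+me^{-n/8}$, which proves the claim. ∎

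## V. MONOTONE EVIDENCE-BASED RANKINGS

We recall the notions of [1]. A *ranking* is an ordering of $\mathcal X$ that may have ties. Its classes of tied individuals are its *quantiles*. A predictor is *consistent* with a ranking if it is constant on each quantile and does not increase down the ranking.

A ranking is $(\mathcal C,\alpha)$-*evidence-consistent* if some consistent predictor has the same mean as $p$, up to $\alpha$, on every $S\in\mathcal C$ of positive mass. A ranking with $s$ quantiles is $(\mathcal C,\alpha)$-*reflexive-evidence-consistent* if this holds instead on every set $S\cap Q$, where $Q$ is a quantile with $\Pr[Q\mid S]\ge\alpha/s$. We write $\mathcal C_{\ge\kappa}$ for the groups of mass at least $\kappa$.

For a ranking learner, let $\pi_p(x,z)$ be the probability that it places $x$ above $z$ when trained on $p$. A tie counts as one half.

**Definition V.1** (Monotone ranking learner). *A ranking learner is $\varepsilon$-monotone on $\mathcal D$ if the following holds for every $S\in\mathcal C$. Whenever $p'\ge p$ on $S$ and $p'\le p$ outside $S$,*
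$$\mathop{\mathbf E}_{x,z\sim\mathcal D}\Big[\mathbf 1[x\in S,\ z\notin S]\,\big(\pi_p(x,z)-\pi_{p'}(x,z)\big)_+\Big]\le\varepsilon.$$

Ranking by the true probabilities satisfies this definition with $\varepsilon=0$.

### A. Learning a monotone reflexive ranking

Small changes in scores can reverse many near-ties. We control this by placing the scores in randomly shifted bins.

**Theorem V.2** (Upper bound of Theorem 4). *For every $\mathcal C$ and $\alpha,\varepsilon,\kappa,\delta\in(0,1)$, there is a ranking learner with*
$$m=2^{O(1/(\alpha\varepsilon)^2)}\,\kappa^{-O(1)}\log(|\mathcal C|/\delta)$$
*samples that has the following properties on every population.*

1. *With probability at least $1-\delta$, its output is $(\mathcal C_{\ge\kappa},\alpha)$-reflexive-evidence-consistent.*
2. *It is $\varepsilon$-monotone.*
3. *Let $S,p,p'$ be as in Definition V.1, and let $\tau\in(0,1)$. Select the top $\tau$ fraction of the population, splitting ties proportionally. Changing $p$ to $p'$ lowers the expected mass of selected members of $S$ by at most $\varepsilon$.*

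*Proof.* We may assume $\delta\le\varepsilon/4$. Run the learner of Section III with $K=4$ and $L=\lceil(12/(\alpha\varepsilon))^2\rceil$. Take the largest admissible $\gamma\le\min\{L^{-3},\alpha^2\sqrt\kappa/6\}$, and let $g$ be the output. Put $\beta=\alpha/2$ and draw $\xi$ uniformly from $[0,1)$. Rank individuals in decreasing order of
$$b(x)=\lfloor g(x)/\beta+\xi\rfloor.$$
The sample bound follows from (1).

*Evidence-consistency.* Suppose the sample is good. The predictor $\tilde p=\max\{0,\beta(b-\xi)\}$ is consistent with the ranking and is pointwise within $\beta$ of $g$. There are at most $4/\alpha$ quantiles. So each relevant set $S\cap Q$ has mass at least $\kappa\alpha^2/4$.

Membership in $S\cap Q$ is determined by $g$ and $\mathbf 1_S$. By (4) and Cauchy–Schwarz, the means of $g$ and $p$ on this set differ by at most
$$\frac{\sqrt2\,\gamma}{\sqrt{\kappa\alpha^2/4}}\le\frac\alpha2.$$
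This proves the first claim.

*Monotonicity.* Couple the runs on $p$ and $p'$ by giving them the same level and the same shift $\xi$. Let $g,g'$ be their scores and $b,b'$ their bins. Let $e,e'$ be the base rates of $p,p'$ on the partition defined by $\mathbf 1_S,g,g'$. Then $e'\ge e$ on $S$, and $e'\le e$ outside $S$.

Define the movement in the wrong direction by $\Delta=(g-g')_+$ on $S$ and $\Delta=(g'-g)_+$ outside $S$. Then $\Delta\le|g-e|+|g'-e'|$. For good samples, (6) with $k=2$ shows that the mean of $\Delta$, over individuals and levels, is at most $2\sqrt{2/L}\le3/\sqrt L$.

Let $H$ be the set of individuals whose bin moves in the wrong direction. Over the choice of $\xi$, we have $\Pr[x\in H]\le\Delta(x)/\beta$. Therefore
$$\mathbf E[\mathcal D(H)]\le\frac6{\alpha\sqrt L}+2\delta\le\varepsilon.$$
If $x\in S$ and $z\notin S$ both lie outside $H$, then $x$ does at least as well against $z$ in the second run. The remaining pairs have mass at most $\mathcal D(H\cap S)+\mathcal D(H\setminus S)=\mathcal D(H)$. This proves the second claim.

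*Top positions.* Give each individual a uniform tie-breaker in $[0,1)$, and add it to their bin in both runs. Let $\theta,\theta'$ be the cutoffs that select mass $\tau$ in the two runs.

If $\theta'\le\theta$, every selected member of $S\setminus H$ remains selected. If $\theta'>\theta$, no individual outside $S\cup H$ becomes newly selected, while the total selected mass is unchanged. In both cases $S$ loses selected mass at most $\mathcal D(H)$. ∎

### B. A lower bound for rankings

A ranking can be turned into a score by comparing each individual with reference individuals whose probabilities are known. This carries Theorem IV.4 over to rankings.

**Theorem V.3** (Lower bound of Theorem 4). *Let $0<\varepsilon\le1/400$ and $n\ge\max\{1024,1/\varepsilon\}$. There are a population and a collection $\mathcal C$ of $O(n)$ groups, in which every nonempty group has mass at least $\varepsilon/4$, such that the following holds. Suppose a ranking learner is $\varepsilon$-monotone on this population and, for every outcome, is $(\mathcal C,\varepsilon)$-evidence-consistent with probability at least $1-\varepsilon$. Then it uses*
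$$m>2^{\lfloor1/(400\varepsilon)\rfloor-4}\log_2n$$
*samples.*

*Proof.* Let $J=\lceil1/\varepsilon\rceil$. The universe consists of $Z=\{0,1\}^n$ and reference individuals $z_1,\dots,z_J$. Half of the population is uniform on $Z$, and half is uniform on the reference individuals. The collection consists of the sets in $\mathcal C_n$, viewed as subsets of $Z$, the singletons $\{z_j\}$, and the complements of all these sets.

We build a scoring learner on $Z$. Extend an outcome on $Z$ by setting $p(z_j)=j/J$. A sample of size $m$ from the extended problem can be simulated from $m$ samples on $Z$. Run the ranking learner on it. Give each $x\in Z$ the score $g(x)$ equal to the fraction of reference individuals ranked below $x$, counting ties as one half.

Suppose the ranking is evidence-consistent, with witness $\tilde p$. Then $|\tilde p(z_j)-j/J|\le\varepsilon$ for every $j$. So $x$ is strictly above $z_j$ when $j/J<\tilde p(x)-\varepsilon$, and strictly below it when $j/J>\tilde p(x)+\varepsilon$. Hence
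$$|g(x)-\tilde p(x)|\le\varepsilon+1/J\le2\varepsilon.$$
Adding the error of the witness and the failure probability shows that the scoring learner is $4\varepsilon$-accurate for $\mathcal C_n$.

The expected score of $x$ is $\frac1J\sum_j\pi_p(x,z_j)$. Pairs with $x\in Z$ and $z\notin Z$ have mass $1/4$. Definition V.1 with $S=Z$, together with convexity of the positive part, shows that the scoring learner is $4\varepsilon$-monotone. Theorem IV.4, applied with $4\varepsilon$, completes the proof. ∎
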